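# A Hall Theorem for Submodular Functions, with Applications to Rank Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $s$ be a submodular function, not necessarily monotone, with $s(\emptyset)=0$. Call a set *positive* if $s$ is positive on all of its nonempty subsets. We prove a Hall-type theorem: a matroid has a positive base whenever, outside every flat, some fixed average of the marginals of $s$ is positive at every small positive set.

Our main application is to rank matchings, in which every selected hyperedge of an $r$-uniform hypergraph must keep $t$ of its items to itself. If a fractional base of any matroid on the hyperedges puts load at most $\lambda<1$ on every item, then some base has rank at least $\lfloor(1-\lambda)r\rfloor$. For large $r$, the loss of a $\lambda$ fraction of the items is optimal up to a factor of $1+\lambda$. Haxell's theorem loses about twice as much when $\lambda$ is small. A second application extends Haxell's independent transversal theorem to weighted graphs with arbitrary vertex capacities, with the best possible constant. These are existence results, and we do not give efficient algorithms for them.

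We also settle a question of Sherman. If the greedy algorithm for maximum rank $k$-matching breaks ties by coverage, and the remaining ties arbitrarily, its approximation ratio is still exactly $1/2$.

## 1 Introduction

Let $\mathcal H(I,\mathcal A)$ be an $r$-uniform hypergraph with items $I$ and hyperedges $\mathcal A$, where repeated hyperedges are allowed. A set $\mathcal S\subseteq\mathcal A$ has *rank at least $t$* if each of its hyperedges can be allocated $t$ of its own items, with no item allocated twice. Rank $r$ means that $\mathcal S$ is a matching. A *fractional matching* is a nonnegative weighting of the hyperedges under which the *load* of every item, namely the total weight of the hyperedges containing it, is at most 1. For $\mathcal B\subseteq\mathcal A$, we write $\nu^*(\mathcal B)$ for the largest total weight of a fractional matching supported on $\mathcal B$.

Sherman [She14] introduced the *Maximum Rank $k$-Matching* problem ($r$-MRkM), which asks for $k$ hyperedges of largest rank. He showed that a fractional matching of weight $k$ can be rounded to $k$ hyperedges of rank at least $r/2$. The reason is an averaging argument. While few hyperedges have been selected, an average hyperedge still has many free items, so the selection can be extended.

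This argument depends on being allowed to select any $k$ hyperedges. Suppose instead that we must select one hyperedge from each of $k$ classes, or more generally a base of a matroid. This is the situation in the restricted Santa Claus problem, where the large goods determine which sets of agents may be left to share the small ones. Now the averaging argument may keep offering hyperedges from classes that are already served, and a greedy algorithm gets stuck.

We show that an averaging argument nevertheless suffices for existence, provided it is phrased in terms of a submodular function. The statement holds for every submodular function and every matroid, and hypergraphs play no part in its proof.

### 1.1 Related Work

Aharoni and Haxell [AH00] proved a Hall theorem for hypergraphs. Classes of $r$-sets have disjoint representatives if the union of every $j$ classes contains a matching of size greater than $r(j-1)$. Aharoni, Berger and Meshulam [ABM05] showed that a fractional matching suffices, using a Laplacian argument in the style of Garland [Gar73]. Both proofs go through the topological version of Hall's theorem, whose homological form is due to Meshulam [Mes01] and whose matroid form is due to Aharoni and Berger [AB06].

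For ranks below $r$, the usual approach replaces each hyperedge by its $t$-subsets and applies a matchability condition of Haxell [Hax95]. Asadpour, Feige and Saberi [AFS12] brought this approach to the Santa Claus problem. Topological refinements appear in [HS23, BH26]. Those works concern full load and ranks below $r/2$. Our improvement is for ranks above $r/2$, and it gives no new bound for the Santa Claus problem itself.

Haxell [Hax01] proved that if a graph of maximum degree $\Delta$ is partitioned into classes of size $2\Delta$, then it has an independent transversal. Szabó and Tardos [ST06] showed that this is tight. Haxell, Szabó and Tardos [HST03] obtained transversals whose components have at most $\ell$ vertices from classes of size $\Delta+\lfloor\Delta/\ell\rfloor$.

Our proof also uses a Laplacian. In [ABM05] all conflicts are between pairs, whereas a minimal non-positive set can be arbitrarily large. We handle this by weighting the positive sets through a recursion in $s$. The recursion is known from other contexts. It defines the potential of the proportional value of a cooperative game [Ort00], and it appears in the Hepp bound for Feynman integrals [Pan19]. We are not aware of an earlier use of it in a Hall-type theorem.

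The version of $r$-MRkM with divisible items is studied in committee elections as the maximin support problem [CS21]. We do not close the gap, left in [She14], between the approximation ratio $1/2$ and the hardness bound $1-1/e$.

### 1.2 Basic Observations

Say that $c$ is a *Hall factor* for $(r,t)$ if classes of $r$-sets have a transversal of rank at least $t$ whenever the union of every $j\ge1$ classes has $\nu^*>c(j-1)$. The following bound serves as our point of comparison.

**Proposition 1.1.** *The number $(2t-1)/(r-t+1)$ is a Hall factor for $(r,t)$.*

*Proof.* By [Hax95], classes of $t$-sets have disjoint representatives if no union of $j$ classes can be covered by $(2t-1)(j-1)$ items. A set of items that meets all $t$-subsets of all hyperedges of $\mathcal B$ contains $r-t+1$ items of each such hyperedge. Its size is therefore at least $(r-t+1)\nu^*(\mathcal B)$. ∎

For $t=(1-\delta)r$ and $r\to\infty$, this factor tends to $2/\delta-2$.

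### 1.3 Our Results

Let $E$ be a finite set and let $s:2^E\to\mathbb R$ be submodular, with $s(\emptyset)=0$. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ to $S+e$ and $S-e$. The *marginal* of $e$ at $S$ is
$$\partial_e s(S):=s(S+e)-s(S-e),$$
whether or not $e\in S$. A set $S$ is *positive* if $s(T)>0$ for every nonempty $T\subseteq S$.

Since the word "rank" is already in use, we call the rank function of a matroid its *dimension*. For a flat $F$ we put $\operatorname{codim}F:=\dim E-\dim F$. In a partition matroid the bases are the transversals, and $E\setminus F$ is a union of $\operatorname{codim}F$ classes.

Our main theorem is proved in Section 3.

**Theorem 1.2.** *Let $s$ be submodular on $E$ with $s(\emptyset)=0$, and let $\mathcal M$ be a matroid on $E$. Suppose that for every flat $F\ne E$ there is a vector $x\in\mathbb R_{\ge0}^{E\setminus F}$ such that*
$$\sum_{e\in E\setminus F}x_e\,\partial_e s(S)>0$$
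*for every positive $S\subseteq E\setminus F$ with $|S|<\operatorname{codim}F$. Then $\mathcal M$ has a positive base.*

Section 4 applies it to graphs with nonnegative edge weights. There $\omega(T)$ denotes the total weight of the edges inside $T$.

**Theorem 1.3.** *Let $\Delta>0$.*

1. *Let a graph of maximum weighted degree at most $\Delta$ have vertex capacities $d(v)>0$, and let its vertices be partitioned into classes of total capacity at least $\Delta$. Then some transversal $S$ satisfies $\omega(T)<\sum_{v\in T}d(v)$ for every nonempty $T\subseteq S$.*
2. *For every $m\ge1$ and $0<d<\Delta/(m+1)$, the conclusion fails for some graph of maximum weighted degree at most $\Delta$ whose classes have $m$ vertices of capacity $d$ each. Hence the required class capacity cannot be lowered to $(1-\epsilon)\Delta$ for any $\epsilon>0$.*

For unweighted graphs, the choice $d\equiv1/2$ is Haxell's independent transversal theorem. The choice $d\equiv\ell/(\ell+1)$ gives the theorem of [HST03], up to the rounding of the class size.

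In Section 5 we turn to rank matchings.

**Theorem 1.4.** *Let $1\le t<r$.*

1. *Let $\mathcal M$ be a matroid on the hyperedges of an $r$-uniform hypergraph. If*
$$\nu^*(\mathcal A\setminus F)>\frac{r}{r-t}\,(\operatorname{codim}F-1)$$
*for every flat $F\ne\mathcal A$, then some base of $\mathcal M$ has rank at least $t$.*
2. *If $2t\ge r+2$, then no number smaller than $\frac{r}{r-t+1}-1$ is a Hall factor for $(r,t)$.*

Thus for $t=(1-\delta)r$ with fixed $0<\delta<1/2$ and $r\to\infty$, the best Hall factor lies between $1/\delta-1$ and $1/\delta$. The factor of two lost by Proposition 1.1 is replaced by an additive error of at most 1. In terms of rounding a linear program, the theorem reads as follows.

**Corollary 1.5.** *Let $0<\lambda<1$. If some point of the base polytope of $\mathcal M$ puts load at most $\lambda$ on every item, then some base has rank at least $\lfloor(1-\lambda)r\rfloor$. There are such instances, with a partition matroid, in which every base has rank at most $\lfloor r/(1+\lambda)\rfloor+1$.*

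Finally, Section 6 returns to the unconstrained problem. Algorithm Greedy-$r$-MRkM repeatedly adds the hyperedge that keeps the rank largest, and it is a $1/2$-approximation [She14, Theorem 1.5]. Remark 3.8 of [She14] asks for its guarantee when ties are broken in favor of maximal coverage.

**Theorem 1.6.** *For every even $r\ge12$ there is an $r$-MRkM instance with a matching of size $k$ on which Greedy-$r$-MRkM, with ties broken by coverage and remaining ties broken adversarially, returns a set of rank at most $r/2+4$.*

## 2 Preliminaries

### 2.1 The Generalized Hall Condition

For $\mathcal T\subseteq\mathcal A$, let $I(\mathcal T)$ be the union of the hyperedges in $\mathcal T$. Applying Hall's theorem to $t$ copies of each hyperedge gives the following (see [She14, Lemma 2.1]).

**Lemma 2.1.** *A set $\mathcal S$ has rank at least $t$ if and only if $|I(\mathcal T)|\ge t|\mathcal T|$ for all $\mathcal T\subseteq\mathcal S$.*

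### 2.2 From Homology to Bases

All simplicial complexes contain the empty face, and $\tilde H$ denotes reduced homology with real coefficients. In particular, $\tilde H_{-1}(K)=0$ exactly when $K$ has a vertex. We write $K[U]$ for the complex of faces of $K$ contained in $U$.

**Lemma 2.2.** *Let $\mathcal M$ be a matroid and $K$ a simplicial complex on $E$. Suppose that $\tilde H_{n-1}(K[E\setminus F])=0$ for every flat $F$ and every $0\le n<\operatorname{codim}F$. Then some base of $\mathcal M$ is a face of $K$.*

This is the homological form of the theorem of [AB06]. For completeness we prove it in Appendix A.

## 3 Positive Sets of a Submodular Function

The positive sets form a simplicial complex, which we denote by $K$. We weight its faces, establish three properties of the weights, and then use them to show that homology vanishes.

### 3.1 The Weights

Set $w(\emptyset):=1$. For nonempty $S\in K$ define $w(S)$ by
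$$\frac{s(S)}{w(S)}=\sum_{a\in S}\frac1{w(S-a)}.$$
These weights are strictly positive. For $S\notin K$ set $w(S):=0$. For $S\in K$ and $e\notin S$ put
$$p(e\mid S):=\frac{w(S+e)}{w(S)}.$$
The recursion then says that the value of every face is divided among its elements:
$$\sum_{a\in S}p(a\mid S-a)=s(S)\qquad\text{for all }S\in K. \tag{1}$$

The first property is that an element's share can only shrink when other elements join.

**Lemma 3.1.** *Let $a,b\notin R$ be distinct, with $R+b\in K$. Then $p(a\mid R+b)\le p(a\mid R)$.*

*Proof.* The left side is zero unless $R+a+b\in K$, so assume that it is a face. Define
$$q(R;a,b):=\frac{w(R+a+b)\,w(R)}{w(R+a)\,w(R+b)}.$$
We prove by induction on $|R|$ that $q:=q(R;a,b)$ is at most 1. Write $p_a:=p(a\mid R)$ and $p_b:=p(b\mid R)$. For $c\in R$ write
$$p_c:=p(c\mid R-c),\quad \alpha_c:=q(R-c;c,a),\quad \beta_c:=q(R-c;c,b),\quad q_c:=q(R-c;a,b).$$
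By induction, $\alpha_c,\beta_c,q_c\in(0,1]$. Applying (1) to four faces gives
$$\begin{aligned}
s(R)&=\sum_{c\in R}p_c,\\
s(R+a)&=p_a+\sum_{c\in R}p_c\alpha_c,\\
s(R+b)&=p_b+\sum_{c\in R}p_c\beta_c,\\
s(R+a+b)&=q\,(p_a+p_b)+\sum_{c\in R}p_c\alpha_c\beta_c\,\frac q{q_c}.
\end{aligned}$$
If $q>1$, then
$$s(R+a+b)+s(R)-s(R+a)-s(R+b)>\sum_{c\in R}p_c(1-\alpha_c)(1-\beta_c)\ge0,$$
which contradicts submodularity. The same computation covers the base case $R=\emptyset$, where all sums are empty. ∎

The other two properties compare shares with marginals, first for elements of a face and then for elements outside it.

**Lemma 3.2.** *If $a\in S\in K$, then $p(a\mid S-a)\ge\partial_a s(S)$.*

*Proof.* By (1) and Lemma 3.1,
$$p(a\mid S-a)=s(S)-\sum_{c\in S-a}p(c\mid S-c)\ \ge\ s(S)-\sum_{c\in S-a}p(c\mid S-a-c)=s(S)-s(S-a).\qquad∎$$

For $S\in K$ and $e\notin S$, let $P(S,e):=\{a\in S: S-a+e\in K\}$ be the set of elements that $e$ can replace. Define
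$$L(S,e):=\sum_{a\in P(S,e)}\big[\,p(a\mid S-a)-p(a\mid S-a+e)\,\big].$$

**Lemma 3.3.** *If $S\in K$ and $e\notin S$, then $p(e\mid S)-L(S,e)\ge\partial_e s(S)$.*

*Proof.* Suppose first that $S+e\in K$. Then $P(S,e)=S$, and (1) gives
$$L(S,e)=s(S)-\big(s(S+e)-p(e\mid S)\big).$$
So the claim holds with equality.

Now suppose that $S+e\notin K$. Then $p(e\mid S)=0$, and $p(a\mid S-a+e)=0$ for every $a\in P(S,e)$. Since $S$ is positive and $S+e$ is not, there is a set $T\subseteq S$ with $s(T+e)\le0$. Every $a\in P(S,e)$ belongs to $T$, for otherwise $T+e$ would lie inside the face $S-a+e$. Using Lemma 3.1, (1) and submodularity,
$$L(S,e)\le\sum_{a\in T}p(a\mid T-a)=s(T)\le s(T)-s(T+e)\le-\partial_e s(S).\qquad∎$$

### 3.2 A Vanishing Theorem

**Theorem 3.4.** *Let $n\ge0$ and $x\in\mathbb R^E_{\ge0}$. If $\sum_{e\in E}x_e\,\partial_e s(S)>0$ for every $S\in K$ with $|S|=n$, then $\tilde H_{n-1}(K)=0$.*

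*Proof.* For $n=0$ the hypothesis gives an element with $s(\{e\})>0$, which is a vertex of $K$. So let $n\ge1$. The hypothesis consists of finitely many strict inequalities, so we may perturb $x$ and assume $x_e>0$ for all $e$. Write $x^S:=\prod_{e\in S}x_e$. Throughout the proof, $R$, $S$ and $C$ range over the faces of $K$ with $n-1$, $n$ and $n+1$ elements respectively.

Over the reals it suffices to show that the cohomology in dimension $n-1$ vanishes. A cochain of this dimension is an alternating function $g$ on the ordered faces with $n$ elements. Equip the cochains with the inner product
$$\langle g,g'\rangle:=\sum_S x^Sw(S)\,g(S)g'(S).$$
Every cohomology class contains a cocycle $g$ that is orthogonal to all coboundaries. We show that such a $g$ is zero.

Fix an ordering of each $R$, and let $g(aR)$ be the value of $g$ on $a$ followed by $R$. In a sum attached to $R$, the letters $a,b$ range over the elements outside $R$ that extend $R$ to a face.

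**The cocycle condition.** Expand the square of $dg(v_0,\dots,v_n)=\sum_i(-1)^ig(v_0,\dots,\hat v_i,\dots,v_n)$. For $C=R+a+b$, the product of the term omitting $a$ and the term omitting $b$ is $-g(aR)g(bR)$. Since $dg=0$,
$$\begin{aligned}
0&=\sum_Cx^Cw(C)\,dg(C)^2\\
&=\sum_Sx^Sw(S)\,g(S)^2\sum_{e\notin S}x_e\,p(e\mid S)\;-\;\sum_Rx^R\sum_{a\ne b}x_ax_b\,w(R+a+b)\,g(aR)g(bR).
\end{aligned}\tag{2}$$
The last sum is over ordered pairs. Pairs with $R+a+b\notin K$ contribute zero.

**The orthogonality condition.** Orthogonality to the coboundary of the indicator of $R$ means that $\sum_ax_aw(R+a)\,g(aR)=0$. Hence
$$0=\sum_R\frac{x^R}{w(R)}\Big(\sum_ax_a\,w(R+a)\,g(aR)\Big)^2. \tag{3}$$

**Adding the two.** For a given $R$, put
$$\psi_a:=p(a\mid R)\,g(aR),\qquad \rho_{ab}:=1-\frac{w(R+a+b)\,w(R)}{w(R+a)\,w(R+b)}\quad(a\ne b).$$
The sum of (2) and (3) is
$$0=\sum_Sx^Sw(S)\,g(S)^2\sum_{e\notin S}x_e\,p(e\mid S)+\sum_Rx^Rw(R)\Big[\sum_ax_a^2\psi_a^2+\sum_{a\ne b}x_ax_b\,\rho_{ab}\,\psi_a\psi_b\Big]. \tag{4}$$
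The numbers $\rho_{ab}$ are symmetric, and they are nonnegative by Lemma 3.1. Since $\psi_a\psi_b\ge-(\psi_a^2+\psi_b^2)/2$, the bracket in (4) is at least
$$\sum_ax_a\psi_a^2\Big(x_a-\sum_{b\ne a}x_b\,\rho_{ab}\Big).$$
Charge the term of the pair $(R,a)$ to the face $S=R+a$. We have
$$x^Rw(R)\,x_a\psi_a^2=x^Sw(S)\,g(S)^2\,p(a\mid S-a)$$
and
$$p(a\mid S-a)\,\rho_{ab}=p(a\mid S-a)-p(a\mid S-a+b).$$
Moreover, $b$ ranges over exactly those elements outside $S$ for which $a\in P(S,b)$. Therefore (4) implies
$$0\ \ge\ \sum_Sx^Sw(S)\,g(S)^2\Big[\sum_{a\in S}x_a\,p(a\mid S-a)+\sum_{e\notin S}x_e\big(p(e\mid S)-L(S,e)\big)\Big].$$
By Lemmas 3.2 and 3.3, this bracket is at least $\sum_ex_e\,\partial_es(S)$, which is strictly positive. It follows that $g=0$. ∎

*Proof of Theorem 1.2.* For a flat $F\ne E$, the positive sets of the restriction of $s$ to $E\setminus F$ form the complex $K[E\setminus F]$. Theorem 3.4 gives $\tilde H_{n-1}(K[E\setminus F])=0$ for $0\le n<\operatorname{codim}F$. Lemma 2.2 then provides a positive base. ∎

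## 4 Bounded Degree Graphs

*Proof of Theorem 1.3.* For the first part, let
$$s(T):=\sum_{v\in T}d(v)-\omega(T).$$
This function is submodular. The marginal $\partial_vs(S)$ equals $d(v)$ minus the weight of the edges from $v$ to $S$. Let $U$ be a union of $j$ classes, and take $x\equiv1$ on $U$. For $S\subseteq U$ with $|S|<j$,
$$\sum_{v\in U}\partial_vs(S)\ \ge\ \Delta j-\Delta|S|\ >\ 0.$$
Theorem 1.2, applied to the partition matroid, gives the required transversal.

For the second part, choose $h$ with $\frac{h}{h+1}\cdot\frac{\Delta}{m+1}\ge d$. Begin with one class of $m$ vertices at depth 0. For every vertex $v$ at depth $i<h$, create a new class of $m$ vertices at depth $i+1$, and join each of them to $v$ by an edge of weight $\Delta/(m+1)$. Every vertex has at most $m+1$ neighbors, so the weighted degrees are at most $\Delta$.

Given a transversal, start from its vertex at depth 0 and repeatedly move to its vertex in the class created for the current one. This yields a path $T$ on $h+1$ vertices with $\omega(T)=h\Delta/(m+1)\ge d|T|$. ∎

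**Remark 4.1.** Take an unweighted graph and an integer $d\ge1$. By Hall's theorem, a graph in which every set $T$ spans at most $d|T|$ edges has an orientation with out-degrees at most $d$. So classes of size at least $\Delta/d$ always have a transversal whose induced subgraph can be oriented in this way.

## 5 The Linear Programming Relaxation under a Matroid

### 5.1 Rounding

*Proof of Theorem 1.4, part 1.* Let $s(\mathcal T):=|I(\mathcal T)|-t|\mathcal T|$. This function is submodular, and by Lemma 2.1 every positive set has rank at least $t$. Its marginals satisfy
$$\partial_As(\mathcal S)=r-t-|A\cap I(\mathcal S-A)|\ \ge\ r-t-|A\cap I(\mathcal S)|.$$
Given a flat $F\neq\mathcal A$, let $x$ be a maximum fractional matching on $\mathcal A\setminus F$. Every item has load at most 1, so for $|\mathcal S|<\operatorname{codim}F$,
$$\sum_Ax_A\,\partial_As(\mathcal S)\ \ge\ (r-t)\,\nu^*(\mathcal A\setminus F)-|I(\mathcal S)|\ >\ r(\operatorname{codim}F-1)-r|\mathcal S|\ \ge\ 0.$$
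Theorem 1.2 now applies. ∎

### 5.2 An Integrality Gap

*Proof of Theorem 1.4, part 2.* Put $b:=r-t+1$. The assumption $2t\ge r+2$ says that $b\le t-1$. Let
$$0<c<\frac{t-1}{b}=\frac r{r-t+1}-1,$$
and let $N$ be a large integer. We build classes at depths $0,\dots,b$, and designate $t-1$ items of each hyperedge as its *own* items.

The single class at depth 0 consists of $N$ disjoint hyperedges, each with an arbitrary choice of own items. Every hyperedge $A$ at depth $i<b$ has a child class at depth $i+1$. For every $b$-subset $B$ of the own items of $A$, the child class contains $N$ hyperedges. Each of them consists of $B$ and $t-1$ new items, which are its own.

Spread weight $c$ uniformly over each class. An own item of $A$ lies only in $A$ and in at most a $b/(t-1)$ fraction of the child class of $A$. Any other item lies in a single hyperedge. All loads are therefore at most $c/N+cb/(t-1)$, which is at most 1 for large $N$. Hence every union of $j$ classes has $\nu^*\ge cj$.

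On the other hand, every transversal contains hyperedges $A_0,\dots,A_b$, with each $A_{i+1}$ in the child class of $A_i$. Their union has
$$r+b(t-1)=(b+1)t-1$$
items, so the transversal has rank less than $t$. ∎

*Proof of Corollary 1.5.* A point $y$ of the base polytope has total weight at least $\operatorname{codim}F$ outside any flat $F$. If its loads are at most $\lambda$, then $y/\lambda$ is a fractional matching, and so $\nu^*(\mathcal A\setminus F)\ge\operatorname{codim}F/\lambda$. For $t=\lfloor(1-\lambda)r\rfloor$ we have $r/(r-t)\le1/\lambda$. The first claim follows from part 1 of Theorem 1.4, and it is trivial if $t=0$.

For the second claim take $t=\lfloor r/(1+\lambda)\rfloor+2$. If $t>r$, any instance with load at most $\lambda$ will do. Otherwise $2t\ge r+2$ and $1/\lambda<(t-1)/b$. The construction above is valid also for $t=r$, so we may apply it with $c=1/\lambda$. Dividing its weights by $c$ gives a point of the base polytope with loads at most $\lambda$. ∎

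### 5.3 Integral Matchings

If the hypothesis provides actual matchings, the numerator $r$ in Theorem 1.4 can be replaced by $t$. This needs only a standard deletion argument of the kind used in [Mes03]. The case $t=r$ is the theorem of [AH00] quoted above.

**Proposition 5.1.** *Let $\mathcal M$ be a matroid on the hyperedges of an $r$-uniform hypergraph, let $1\le t\le r$, and put $b:=\min\{t,\,r-t+1\}$. Suppose that for every flat $F\ne\mathcal A$, the set $\mathcal A\setminus F$ contains a matching of size greater than $\frac tb(\operatorname{codim}F-1)$. Then some base has rank at least $t$.*

In particular, if every $j$ classes contain $j$ disjoint hyperedges between them, then there is a transversal of rank at least $\lceil r/2\rceil$.

*Proof.* Write $\operatorname{Ind}(G)$ for the complex of independent sets of a graph $G$, and say that a vertex dominates itself and its neighbors. We first claim the following. If $W$ induces a disjoint union of cliques in $G$, and no set of at most $n$ vertices dominates $W$, then $\tilde H_{n-1}(\operatorname{Ind}(G))=0$.

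For $n=0$ this holds because $W$ is nonempty. If $W$ is the entire vertex set, then $\operatorname{Ind}(G)$ is a join of more than $n$ nonempty discrete sets, and the claim holds. Otherwise pick $v\notin W$ and consider the exact sequence
$$\tilde H_{n-1}(\operatorname{Ind}(G-v))\to\tilde H_{n-1}(\operatorname{Ind}(G))\to\tilde H_{n-2}(\operatorname{Ind}(G-N[v])).$$
The set $W\setminus N[v]$ is not dominated by $n-1$ vertices. So both outer terms vanish by induction on the number of vertices, which proves the claim.

Now let the vertices of $G$ be the pairs $(A,B)$ with $A\in\mathcal A$, $B\subseteq A$ and $|B|=t$. Two distinct pairs are adjacent if they have the same $A$ or their sets $B$ intersect. Extend $\mathcal M$ to these pairs by making each $(A,B)$ a parallel copy of $A$.

Given a flat $F$, restrict $G$ to the pairs with $A\notin F$, and let $W$ consist of the pairs whose $A$ belongs to the promised matching. A set of $n<\operatorname{codim}F$ pairs uses at most $tn$ items. Hence some hyperedge $O$ of the matching has fewer than $b$ used items. Then $O$ appears in none of the $n$ pairs and has $t$ unused items, so $W$ is not dominated. By the claim and Lemma 2.2, some base is independent in $G$. It describes a base of $\mathcal M$ together with an allocation of rank $t$. ∎

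## 6 The Greedy Approach

We now prove Theorem 1.6. The idea is to keep each hyperedge of the optimal matching unavailable until the algorithm has selected a near-copy of it. The hyperedges that keep it unavailable are themselves near-copies of other optimal hyperedges.

Write $r=2D+10$ with $D\ge1$. We first describe a gadget in which some hyperedges have fewer than $r$ items.

### 6.1 The Gadget

The gadget is organized as a rooted tree. Every node has a *deadline* in $\{0,\dots,D\}$, and the root has deadline $D$. For a deadline $a$ put $g_a:=\lceil a/3\rceil+1$, so that $a+3\le3g_a\le a+5$ and $6g_a\le r$.

A node with deadline $a$ has a *good* hyperedge $O$ of $r$ new items. Inside $O$ we mark $g_a$ disjoint groups of six items. The items of each group are named $x,y_0,y_1,z_0,z_1,z_2$, where subscripts of $y$ are read modulo 2 and subscripts of $z$ modulo 3. For every group and every $u\in\{0,\dots,a-1\}$, the node has one child with deadline $u$ attached to that group.

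Every non-root node also has a *shadow* hyperedge. For a node with deadline $u$, the shadow consists of:

- the three *borrowed* items $x,y_u,z_u$ of the parent's group to which the node is attached;
- the node's good hyperedge, except for the items $y_{u-1},z_{u-1},z_{u-2}$ of each of its groups;
- $3g_u-u-3$ new private items.

The shadow has $r-u$ items, and at most five of them lie outside the node's good hyperedge. We also call $u$ the deadline of the shadow. Let $\mathcal S_v$ be the set of shadows with deadline at most $v$.

**Claim 6.1.** *For $0\le v\le D$, the set $\mathcal S_v$ has rank at least $r-v$.*

*Proof.* Give a shadow with deadline $u$ its $r-u-3$ non-borrowed items. In addition, give it the borrowed item $x$ if $u=v$, the item $y_u$ if $u\ge v-1$, and the item $z_u$ if $u\ge v-2$. It receives at least $r-v$ items in total.

Children attached to the same group receive different borrowed items. If their parent has a shadow in $\mathcal S_v$, with deadline $a$, then the children have deadlines below $a\le v$. They can then receive only $y_{a-1}$, $z_{a-1}$ and $z_{a-2}$, none of which belongs to the parent's shadow. ∎

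**Claim 6.2.** *Let $1\le v\le D$, and let $X\notin\mathcal S_v$ be a hyperedge of the gadget. Then $\mathcal S_{v-1}+X$ has rank less than $r-v$.*

*Proof.* If $X$ is a shadow, it has fewer than $r-v$ items. So let $X$ be the good hyperedge of a node with deadline $a$.

If $a<v$, then the node's shadow is in $\mathcal S_{v-1}$. Together with $X$ it covers at most $r+5<2(r-v)$ items.

If $a\ge v=1$, take $X$ and the shadows of its $g_a$ children with deadline 0. They cover at most $r+g_a(r-3)<(g_a+1)(r-1)$ items.

If $a\ge v\ge2$, take $X$ and the shadows of its $2g_a$ children with deadlines $v-1$ and $v-2$. They cover at most
$$r+g_a(r-v-2)+g_a(r-v-1)=(2g_a+1)(r-v)+v-3g_a$$
items, and $v<3g_a$.

In each case the condition of Lemma 2.1 fails. ∎

### 6.2 The Execution

*Proof of Theorem 1.6.* Let $m$ be the number of nodes in the tree. Take $N>D^2m$ disjoint copies of the gadget, and one further set $Z$ of $D$ items. Pad every shadow with deadline $u$ by $u$ items of $Z$. The resulting hypergraph is $r$-uniform, and its good hyperedges form a matching of size $k:=Nm$.

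The shadows with deadline 0 are disjoint by Claim 6.1. Each of them keeps the rank at $r$ and covers $r$ new items, so the algorithm may begin by selecting all of them. Every other hyperedge meets one of them, so the next step lowers the rank. We show that the final rank is below $r-D$, however later ties are broken.

Suppose otherwise. The rank never increases, so every later step belongs to a *phase* $v\in\{1,\dots,D\}$, meaning that the rank after the step is $r-v$. Call a step of phase $v$ *irregular* if it selects anything other than a shadow with deadline at most $v$. A copy of the gadget is *clean* until an irregular step selects one of its hyperedges.

During phase $v$, every clean copy has all of its set $\mathcal S_{v-1}$ selected. To see this, consider the moment just before the rank first drops below $r-v+1$. The selection in a clean copy is then a subset of $\mathcal S_{v-1}$. By Claim 6.1, a missing member could be added while keeping rank at least $r-v+1$, by reallocating only the items of that copy. The algorithm would have preferred such a step.

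Now suppose that a copy stops being clean in phase $v$. By Claim 6.2, from then on every allocation of rank $r-v$ gives some item of $Z$ to a hyperedge of that copy. So at most $D$ copies stop being clean in each phase, and at most $D^2$ do so in total.

A clean copy contributes at most $m-1$ selected hyperedges, and any other copy contributes at most $2m-1$. The algorithm has therefore selected at most $N(m-1)+D^2m<k$ hyperedges, a contradiction. Hence the final rank is at most $r-D-1=r/2+4$. ∎

## 7 Extensions

The proof of part 1 of Theorem 1.4 uses neither uniformity nor the existence of items. Let $f$ be a monotone submodular function on $E$ with $f(\emptyset)=0$. Call $x\in\mathbb R^E_{\ge0}$ a *fractional matching for $f$* if
$$\sum_ex_e\big(f(\{e\})+f(S)-f(S+e)\big)\le f(S)\qquad\text{for all }S\subseteq E.$$
For a coverage function, the term in parentheses is the overlap of $e$ with the union of $S$. So every ordinary fractional matching qualifies.

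**Theorem 7.1.** *Let $f$ be as above, with $f(\{e\})\le r$ for all $e$. Let $(t_e)_{e\in E}$ be real demands, and let $\mathcal M$ be a matroid on $E$. Suppose that for every flat $F\ne E$, some fractional matching $x$ for $f$, supported on $E\setminus F$, satisfies*
$$\sum_ex_e\big(f(\{e\})-t_e\big)>r(\operatorname{codim}F-1).$$
*Then some base $B$ satisfies $f(T)>\sum_{e\in T}t_e$ for every nonempty $T\subseteq B$.*

*Proof.* Let $s(T):=f(T)-\sum_{e\in T}t_e$. By monotonicity, $\partial_es(S)\ge f(S+e)-f(S)-t_e$. Hence
$$\sum_ex_e\,\partial_es(S)\ \ge\ \sum_ex_e\big(f(\{e\})-t_e\big)-f(S).$$
Since $f(S)\le r|S|$, the right side is positive for $|S|<\operatorname{codim}F$, and Theorem 1.2 applies. ∎

As an example, let $V_e$ be $r$-dimensional subspaces of a Euclidean space, with orthogonal projections $\Pi_e$, and let $f(T):=\dim\sum_{e\in T}V_e$. For every subspace $W$ we have $\dim(V_e\cap W)\le\operatorname{tr}(\Pi_e\Pi_W)$. So any $x\ge0$ with $\sum_ex_e\Pi_e\preceq\mathrm{Id}$ is a fractional matching for $f$.

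Consequently, suppose that a point $y$ of the base polytope satisfies $\sum_ey_e\Pi_e\preceq\lambda\,\mathrm{Id}$ with $0<\lambda<1$. Then there is a base in which every $j\ge1$ of the subspaces span more than $(1-\lambda)rj$ dimensions.

## A Appendix: Proof of Lemma 2.2

Loops belong to every flat, so we may delete them. If the matroid has dimension 0, there is nothing to prove. Let $Q$ be the order complex of the flats other than $E$, and let $Q'$ be its subcomplex on the nonempty flats. Then $Q$ is a cone over $Q'$, with the empty flat as apex.

We construct an augmentation-preserving chain map $\phi$ from $Q$ to $K$ that sends each simplex $\sigma=(F_0\subset\dots\subset F_j)$ to a chain in $K[E\setminus F_0]$. Suppose that $\phi$ has been defined in dimensions below $j$. The smallest flat of any nonempty face of $\sigma$ contains $F_0$, so $\phi(\partial\sigma)$ is a reduced $(j-1)$-cycle in $K[E\setminus F_0]$. Since $j<\operatorname{codim}F_0$, this cycle is the boundary of a chain in $K[E\setminus F_0]$. We take that chain as $\phi(\sigma)$.

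Assume that no base is a face of $K$. Then the closure of every nonempty face is a vertex of $Q'$. In particular $Q'$ is nonempty, because $K$ has a vertex. Barycentric subdivision, followed by the order-preserving map $T\mapsto\operatorname{cl}(T)$, gives an augmentation-preserving chain map $\chi$ from $K$ to $Q'$.

The restriction of $\chi\phi$ to $Q'$ factors through the cone $Q$, so its Lefschetz number is 1. By the Hopf trace formula, some simplex $\sigma=(F_0\subset\dots\subset F_j)$ of $Q'$ occurs in $\chi\phi(\sigma)$ with a nonzero coefficient. Then $F_0=\operatorname{cl}(T)$ for some nonempty $T\subseteq E\setminus F_0$. This is impossible, since $T\subseteq\operatorname{cl}(T)$. ∎
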